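\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\kr}{\kappa_{\rm Ric}}
\newcommand{\ka}{\kappa_{\rm aff}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A sharp logarithmic law for robust risk-sensitive linear-quadratic control with finitely many models}
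\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study robust control of the quadratic BSDEs that describe risk-sensitive costs. There are $m$ linear models with deterministic bounded coefficients, additive noise, and nonnegative quadratic costs that are uniformly convex in the control. Controls are adapted to the driving Brownian motion. We give two exact formulas for the critical risk parameter $\kappa^*$, beyond which no control makes all $m$ BSDEs solvable. The Riccati equations of the averaged models overestimate $\kappa^*$ by a factor of at most $(2+o(1))\ln m$, whatever the dimensions and the horizon, and the constant $2$ is sharp. For two models the worst factor is exactly $2$. Affine controls can fall short of $\kappa^*$ by a factor of order $m$, and this order is sharp too. Below $\kappa^*$ there is a unique optimal control, and a maximum principle characterizes it.

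\medskip
\noindent{\bf Key words:} quadratic BSDE, model uncertainty, risk-sensitive control, Riccati equation, martingale inequality, maximum principle

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49N10, 93B36

\section{Introduction}

Risk-sensitive control measures a random cost $C$ by $\kappa^{-1}\ln\E[e^{\kappa C}]$. In 1973, Jacobson \cite{J} solved the linear-quadratic (LQ) case by a Riccati equation and a linear feedback. The solution exists only up to a critical value of the risk parameter $\kappa$, beyond which every control has infinite cost; see Whittle \cite{W}. Glover and Doyle \cite{GD} connected this value with the optimal $H^\infty$ gain. For one linear model, nonlinear controllers do not improve that gain; see Khargonekar and Poolla \cite{KP} and Ba\c{s}ar and Bernhard \cite{BB}. El Karoui and Hamad\`ene \cite{EH} expressed risk-sensitive costs through backward stochastic differential equations (BSDEs) with quadratic generators. Such equations were solved by Kobylanski \cite{Ko} for bounded terminal values and by Briand and Hu \cite{BH} for unbounded ones.

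Often the controller knows only that the true model belongs to a given family. Hu and Wang \cite{HW} proved a maximum principle for this situation when the generator is Lipschitz. In their LQ application, one averages two models with a worst-case prior, solves the Riccati equation of the average, and obtains a linear optimal control. Hao, Wen and Zhang \cite{HWZ} extended the maximum principle to quadratic generators. Their first motivating example is risk-sensitive control under two market regimes, but their terminal cost is bounded, which excludes the LQ case. The recent maximum principles of Delarue and Lavigne \cite{DL} and of Hu, Li and Wen \cite{HLW} allow unbounded terminal values but have no such family of models.

This leaves two basic questions about the problem of \cite{HWZ}. How much risk aversion can be combined with model uncertainty? Do averaging, Riccati equations and linear controls still solve the LQ problem?

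To answer them, let $\Theta$ be a set of $m$ models and consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
X^v_\theta(t)&=x_\theta+\int_0^t\big(A_\theta X^v_\theta+B_\theta v\big)ds+\int_0^t\sigma_\theta\,dW,\\
Y^v_\theta(t)&=\tfrac12X^v_\theta(T)^\top G_\theta X^v_\theta(T)+\int_t^T\Big(\ell^v_\theta+\frac\kappa2|Z^v_\theta|^2\Big)ds-\int_t^T(Z^v_\theta)^\top dW,
\end{aligned}
\right.
\end{equation}
where $\kappa>0$ and $\ell^v_\theta=\frac12(X^v_\theta)^\top S_\theta X^v_\theta+\frac12v^\top R_\theta v$. The state, the control and the Brownian motion have dimensions $n$, $k$ and $d$. The coefficients are deterministic and bounded, $S_\theta,G_\theta\ge0$, and $R_\theta$ is uniformly positive definite. As in \cite{HW,HWZ}, the control is adapted to $W$ and the cost is
\begin{equation}\label{cost}
J_\kappa(v)=\sup_{Q\in\mathcal Q}\sum_{\theta\in\Theta}Q(\theta)Y^v_\theta(0).
\end{equation}
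Here $\mathcal Q$ is a compact convex set of priors, and every model is charged by at least one of them. These conditions form Assumption \ref{ass}. We put $Y^v_\theta(0)=+\infty$ when the BSDE has no solution.

Three thresholds will be compared. The first two are
\[
\begin{aligned}
\kappa^*&=\sup\{\kappa:\ J_\kappa(v)<\infty\text{ for some control }v\},\\
\ka&=\sup\{\kappa:\ J_\kappa(v)<\infty\text{ for some control $v$ that is affine in }W\}.
\end{aligned}
\]
For the third, let $A={\rm diag}(A_\theta)$, and let $B$ and $\sigma$ be the block columns formed by the $B_\theta$ and the $\sigma_\theta$. For a probability vector $\lambda$ on $\Theta$, put $S^\lambda={\rm diag}(\lambda_\theta S_\theta)$, $G^\lambda={\rm diag}(\lambda_\theta G_\theta)$ and $R^\lambda=\sum_\theta\lambda_\theta R_\theta$. Jacobson's equation for the averaged model is
\begin{equation}\label{ric}
\dot P+A^\top P+PA+S^\lambda-P\big(B(R^\lambda)^{-1}B^\top-\kappa\sigma\sigma^\top\big)P=0,\qquad P(T)=G^\lambda.
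\end{equation}
Let $\kr$ be the supremum of those $\kappa$ for which \eqref{ric} is solvable on $[0,T]$ for every $\lambda$. When $m=1$, the three thresholds coincide.

It is known that nonlinear controllers can help under parameter uncertainty. Petersen \cite{Pe} gave an example for quadratic stabilization. Savkin \cite{Sa} and Rantzer \cite{Ra} designed nonlinear controllers for finitely many plants, using measurements of the true plant. Bertsimas and Goyal \cite{BG} quantified the loss of affine policies in two-stage robust linear programming. We know of no earlier determination of the gaps between the three thresholds above.

Three obstacles separate $m\ge2$ from the classical case.
(i) An average of the $Y^v_\theta(0)$ is not the risk-sensitive cost of an averaged model. We therefore replace the static weight $\lambda$ by a martingale.
(ii) For one model, the optimal causal gain is given by Arveson's distance formula \cite{A,FF}, which depends on Hilbert space geometry. Our norm is a maximum of $m$ Hilbert norms, and we bound the resulting loss by a martingale inequality. The use of such inequalities to measure the geometry of a norm goes back to Pisier \cite{Pis}. They play a similar role in online learning \cite{SST}.
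(iii) The costs are unbounded, so the BMO estimates of \cite{HWZ} are unavailable. We derive the integrability of the adjoint processes from optimality.

Under Assumption \ref{ass}, the results are as follows.

First, $(\kappa^*)^{-1/2}$ is the best $H^\infty$ gain that one causal, possibly nonlinear, controller can guarantee in all models. It is also the value of a variational problem over martingales (Theorem \ref{th:formula}).

Second, and this is the main result,
\[
\frac{\kr}{\Gamma_m}\le\kappa^*\le\kr,\qquad\text{where}\quad\Gamma_m=2\ln m+O(\ln\ln m)
\]
depends only on $m$ (Theorem \ref{th:log}). The supremum of $\kr/\kappa^*$ over all systems with $m$ models is $(2+o(1))\ln m$, and it equals $2$ when $m=2$ (Theorem \ref{th:sharp}). When $\mathcal Q$ contains all priors, a logarithm also governs the optimal cost (Theorem \ref{th:value}).

Third, $\ka\ge\kr/m$, and there are systems with $\kappa^*\ge c\,m\,\ka$ for an absolute constant $c>0$ (Theorem \ref{th:aff}). Thus, in the worst case, the price of uncertainty is logarithmic in $m$ for general controls and linear in $m$ for affine ones. All the extremal examples are scalar, with piecewise constant coefficients.

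Fourth, for $\kappa<\kappa^*$ there is exactly one optimal control, and a maximum principle is necessary and sufficient for it (Theorems \ref{th:ex}--\ref{th:suf}).

Section \ref{s2} describes the extremal examples, and Section \ref{s3} sets up the problem. Section \ref{s4} contains the variational formulas, Section \ref{s5} compares the thresholds, and Section \ref{s6} treats the maximum principle.

\section{Two examples}\label{s2}

In both examples $n=k=d=1$, $x_\theta=0$, $A_\theta=S_\theta=0$ and $R_\theta=G_\theta=1$. The functions $B_\theta$ and $\sigma_\theta$ vanish wherever they are not specified. The assertions about the thresholds are proved in Section \ref{s5}.

\begin{example}[trading by day, shocks by night]\label{ex1}
There are $N$ periods and $T=2N$. Period $j$ consists of the day $[2j-2,2j-1)$ and the night $[2j-1,2j)$. A model is a sign vector $\theta\in\{-1,1\}^N$, which gives the direction of the exposure in each period. The family $\Theta$ consists of $m$ such vectors, with repetitions allowed. Put $B_\theta=\theta_j$ on day $j$ and $\sigma_\theta=\theta_j$ on night $j$. Then
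\[
X^v_\theta(T)=\sum_{j=1}^N\theta_j(\hat v_j+\xi_j),\qquad \hat v_j=\int_{2j-2}^{2j-1}v\,dt,\qquad \xi_j=W(2j)-W(2j-1).
\]
For every such family, $\kr=1$. For the two models $(1,1)$ and $(1,-1)$, however, $\kappa^*=1/2$. So for $1/2<\kappa<1$ all averaged Riccati equations are solvable, and yet no control makes both BSDEs solvable. For suitable families of $m$ models, $\kappa^*\sim1/(2\ln m)$.
\end{example}

\begin{example}[independent shocks and an incomplete hedge]\label{ex2}
Kashin's theorem \cite{Ka} provides an absolute constant $K\ge1$ such that each $\R^m$ has a subspace $E$ with
\begin{equation}\label{kashin}
\dim E\ge m/2,\qquad |y|_2\le Km^{-1/2}|y|_1\quad\text{for all }y\in E.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $E^\perp$. Take $\Theta=\{1,\dots,m\}$ and $T=2m$. Put $\sigma_\theta=1$ on $[\theta-1,\theta)$, and $B_\theta=\sqrt m\,\Pi_{\theta j}$ on $[m+j-1,m+j)$ for $1\le j\le m$. Each model first receives its own shock. Afterwards the controller can move the vector of the $m$ states along $E^\perp$. Here $\ka\le2$, whereas $\kappa^*\ge m/(5K^2)$.
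\end{example}

\section{Problem formulation}\label{s3}

\subsection{Some properties of entropy and martingales}

Let $(\F_t)_{t\le T}$ be the augmented filtration of $W$, and let $\F=\F_T$. We use two standard facts.

$\bullet$ The entropy inequality: if $\xi\ge0$ and $D$ is a probability density with $\E[D\ln D]<\infty$, then
\begin{equation}\label{ent}
\E[D\xi]\le\ln\E[e^\xi]+\E[D\ln D].
\end{equation}
Let $\mathcal D$ be the convex set of densities with bounded logarithm. Taking $D$ proportional to $e^{\xi\wedge l}$ and letting $l\to\infty$ gives
\begin{equation}\label{dv}
\ln\E[e^\xi]=\sup_{D\in\mathcal D}\E[D\xi-D\ln D].
\end{equation}
For the use of this identity in risk-sensitive control, see \cite{DMR}.

$\bullet$ Fan's minimax theorem \cite{F}: let $\mathcal U$ be convex, and let $\mathcal K$ be a compact convex subset of a Euclidean space. If $F:\mathcal U\times\mathcal K\to\R$ is convex in the first variable and affine in the second, then $\inf_{\mathcal U}\max_{\mathcal K}F=\max_{\mathcal K}\inf_{\mathcal U}F$.

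\medskip
Define
\begin{equation}\label{Gamma}
\Gamma_m=\min\Big\{m,\ \inf_{b>1}\frac{2\ln(2mb^3)}{(1-1/b)^3}\Big\}.
\end{equation}
The choice $b=\ln m$ shows that $\Gamma_m=2\ln m+O(\ln\ln m)$.

The next lemma is an inequality of Nemirovski type; see \cite{DGVW} for independent summands. Its proof combines the hyperbolic cosine argument of Pinelis \cite{Pin} with Burkholder's good-$\lambda$ method \cite{Bu}. We give the proof because the constant matters.

\begin{lemma}\label{le:max}
For $\theta\in\Theta$, let $M_\theta=\int_0^\cdot g_\theta\,dW$ be a square integrable martingale on $[0,T]$ with values in a separable Hilbert space. Put $\Lambda=\max_\theta\int_0^T|g_\theta|^2dt$, with the Hilbert--Schmidt norm. Then
\[
\E\Big[\max_\theta|M_\theta(T)|^2\Big]\le\Gamma_m\E[\Lambda].
\]
\end{lemma}

\begin{proof}
It\^o's isometry gives the bound with constant $m$.

For $c>0$, the function $z\mapsto\cosh(c|z|)$ is smooth, and its Hessian is at most $c^2\cosh(c|z|)$ times the identity. Hence, for every stopping time $\tau\le T$,
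\[
\cosh\big(c|M_\theta(t)-M_\theta(\tau)|\big)\exp\Big(-\frac{c^2}2\int_\tau^t|g_\theta|^2ds\Big),\qquad t\ge\tau,
\]
is a positive supermartingale. For $y,l>0$, its maximal inequality with $c=y/l$ yields
\[
\PP\Big(\sup_{t\ge\tau}|M_\theta(t)-M_\theta(\tau)|\ge y,\ \Lambda\le l\ \Big|\ \F_\tau\Big)\le2e^{-y^2/(2l)}.
\]
Let $M^*=\sup_t\max_\theta|M_\theta(t)|$, which is square integrable. Fix $b>1$ and $x>0$, and put $\eta=(b-1)^2/(2\ln(2mb^3))$. Let $\tau$ be the first time at which $\max_\theta|M_\theta|$ exceeds $x$, or $T$ if there is none. Taking $y=(b-1)x$ and $l=\eta x^2$ and summing over $\theta$, we get
\[
\PP(M^*>bx)\le\PP(\Lambda>\eta x^2)+b^{-3}\PP(M^*>x).
\]
Integration against $2x\,dx$ gives $(b^{-2}-b^{-3})\E[(M^*)^2]\le\eta^{-1}\E[\Lambda]$. This is the second bound in \eqref{Gamma}.
\end{proof}

\subsection{The control problem}

\begin{definition}
The set $\V_{ad}$ of admissible controls consists of the progressively measurable $\R^k$-valued processes with $\E\int_0^T|v|^2dt<\infty$. A control is \emph{affine} if $v(t)=v_0(t)+\int_0^tv_1(t,s)dW(s)$, with $v_0$ and $v_1$ deterministic and square integrable.
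\end{definition}

Every affine feedback of $(X_\theta)_{\theta\in\Theta}$ with deterministic bounded coefficients produces an affine control.

\begin{assumption}\label{ass}
(i) $\Theta$ has $m$ elements. The matrices $A_\theta,B_\theta,\sigma_\theta,S_\theta,R_\theta$ are deterministic, bounded and measurable functions of time, and $x_\theta,G_\theta$ are deterministic.

(ii) $S_\theta,G_\theta,R_\theta$ are symmetric, $S_\theta\ge0$, $G_\theta\ge0$, and $R_\theta\ge\delta I$ for some $\delta>0$.

(iii) $\mathcal Q$ is a compact convex set of probabilities on $\Theta$. For each $\theta$, some $Q\in\mathcal Q$ has $Q(\theta)>0$.
\end{assumption}

Put $C_\theta(v)=\int_0^T\ell^v_\theta\,dt+\frac12X^v_\theta(T)^\top G_\theta X^v_\theta(T)$. If $(Y,Z)$ solves the BSDE in \eqref{sys}, then $\exp(\kappa Y(t)+\kappa\int_0^t\ell^v_\theta ds)$ is a positive local martingale, so $\E[e^{\kappa C_\theta(v)}]\le e^{\kappa Y(0)}$. Conversely, if this expectation is finite, martingale representation gives a smallest solution, for which equality holds. We always use that solution. Thus
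\[
Y^v_\theta(0)=\frac1\kappa\ln\E\big[e^{\kappa C_\theta(v)}\big]\in[0,\infty].
\]
In \eqref{cost} we set $0\cdot\infty=0$. By (iii), $J_\kappa$ is finite exactly on the convex set
\[
\V_\kappa=\big\{v\in\V_{ad}:\ \E[e^{\kappa C_\theta(v)}]<\infty\text{ for all }\theta\big\}.
\]
In particular, the thresholds do not depend on $\mathcal Q$.

\medskip
\noindent{\bf Problem (RS).} Find $\bar v\in\V_\kappa$ with $J_\kappa(\bar v)=V(\kappa):=\inf_{v\in\V_{ad}}J_\kappa(v)$.

\medskip
We now write the problem in operator form. Let
\[
\mathbb W=L^2(0,T;\R^d),\qquad \mathbb U=L^2(0,T;\R^k),\qquad H=L^2(0,T;\R^n)\times\mathbb U\times\R^n.
\]
All Hilbert norms are written $|\cdot|$. On $\HH=H^\Theta$ we use the pairing and the dual pair of norms
\[
\langle\phi,\zeta\rangle=\sum_\theta\langle\phi_\theta,\zeta_\theta\rangle,\qquad\|\zeta\|_\infty=\max_\theta|\zeta_\theta|,\qquad\|\phi\|_1=\sum_\theta|\phi_\theta|.
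\]
The \emph{output} of model $\theta$ is $\zeta^v_\theta=(S_\theta^{1/2}X^v_\theta,R_\theta^{1/2}v,G_\theta^{1/2}X^v_\theta(T))$, so that $C_\theta(v)=\frac12|\zeta^v_\theta|^2$.

For $w\in\mathbb W$ and $u\in\mathbb U$, let $\ba w+\bb u\in\HH$ be the family of outputs of the stacked deterministic system
\begin{equation}\label{det}
\dot x=Ax+Bu+\sigma w,\qquad x(0)=0.
\end{equation}
The operators $\ba$ and $\bb$ are linear and bounded, and
\begin{equation}\label{coer}
\|\ba w+\bb u\|_\infty\ge\sqrt\delta\,|u|.
\end{equation}
By variation of constants, $\ba w=\int_0^Ta(t)w(t)dt$ for a bounded measurable family of linear maps $a(t):\R^d\to\HH$. Moreover, there is a deterministic $h\in\HH$ such that
\begin{equation}\label{out}
\zeta^v=h+\int_0^Ta(t)dW(t)+\bb v,\qquad v\in\V_{ad}.
\end{equation}

\section{Variational formulas}\label{s4}

For $s\in[0,T]$, define
\[
L_s=\{\phi\in\HH:\ \langle\phi,\bb u\rangle=0\text{ whenever $u=0$ on }[0,s]\},\qquad \mathcal N_s(\phi)=\int_s^T|a(t)^*\phi|^2dt.
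\]
The closed subspaces $L_s$ increase with $s$, and $L_T=\HH$. They consist of the functionals of the output that the controller can no longer influence after time $s$.

\subsection{The critical risk parameter}

\begin{definition}
(i) A \emph{strategy} is a map $\alpha:\mathbb W\to\mathbb U$ such that, for each $t$, $w=w'$ on $[0,t]$ implies $\alpha(w)=\alpha(w')$ on $[0,t]$. Its \emph{gain} is the least $g\in[0,\infty)$ with $\|\ba w+\bb\alpha(w)\|_\infty\le g|w|$ for all $w$, and is infinite if there is none. Let $\gamma_c$ be the infimum of all gains.

(ii) A \emph{dual martingale} consists of a grid $0=t_0<\dots<t_N=T$ and a square integrable $\HH$-valued martingale $(\phi^j,\mathcal G_j)_{0\le j\le N}$, on any probability space, with $\phi^j\in L_{t_j}$ a.s. Put
\[
\mathcal A(\phi)=\sum_{j<N}\E\int_{t_j}^{t_{j+1}}|a(t)^*\phi^j|^2dt,\qquad \gamma_d^2=\sup\big\{\mathcal A(\phi):\ \E\|\phi^N\|_1^2\le1\big\}.
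\]
\end{definition}

In the definition of $\gamma_d$ it suffices to use finite $\sigma$-fields. Indeed, choose finite $\mathcal G'_j\subset\mathcal G_j$, increasing in $j$, such that each $\E[\phi^j|\mathcal G'_j]$ is close to $\phi^j$ in $L^2$. These conditional expectations form a dual martingale.

\begin{theorem}\label{th:formula}
Under Assumption \ref{ass}, $\gamma_c=\gamma_d<\infty$ and
\[
\kappa^*=\gamma_c^{-2}=\gamma_d^{-2}\in(0,\infty].
\]
Moreover, with $V_\infty=\inf_{v\in\V_{ad}}\E[\max_\theta C_\theta(v)]$,
\begin{equation}\label{valbd}
V(\kappa)\le\frac{V_\infty}{1-\kappa/\kappa^*},\qquad0<\kappa<\kappa^*.
\end{equation}
\end{theorem}

\begin{proof}
The zero strategy shows that $\gamma_c<\infty$. We prove $\gamma_d^2\le\gamma_c^2\le1/\kappa^*\le\gamma_d^2$ in three steps.

\medskip
{\bf Step 1.} \emph{If $v\in\V_\kappa$, there is a strategy of gain at most $\kappa^{-1/2}$. It is linear if $v$ is affine.}

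The number $c=\ln\E\exp(\frac\kappa2\|\zeta^v\|_\infty^2)$ is finite. For $w\in\mathbb W$, let $\E^w$ denote expectation under the density $\exp(\int_0^Tw^\top dW-\frac12|w|^2)$, whose entropy is $\frac12|w|^2$. Put $u(w)=\E^w[v]\in\mathbb U$. Since $v$ is adapted, $u$ is a strategy. By \eqref{out}, $\E^w[\zeta^v]=h+\ba w+\bb u(w)$. Jensen's inequality and \eqref{ent} give
\[
\kappa\|h+\ba w+\bb u(w)\|_\infty^2\le2c+|w|^2.
\]
Hence the strategies $\alpha_l(w)=u(lw)/l$, $l\in\mathbb N$, satisfy
\[
\|\ba w+\bb\alpha_l(w)\|_\infty\le\kappa^{-1/2}|w|+l^{-1}\big(\|h\|_\infty+(2c/\kappa)^{1/2}\big).
\]
By \eqref{coer}, the sequence $(\alpha_l(w))_l$ is bounded for each $w$. Let $\alpha(w)$ be its weak limit along a free ultrafilter, the same one for all $w$. Then $\alpha$ is a strategy. Its gain is at most $\kappa^{-1/2}$, by weak lower semicontinuity of the norm. If $v$ is affine, then $\alpha(w)(t)=\int_0^tv_1(t,s)w(s)ds$.

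\medskip
{\bf Step 2.} \emph{We have $\gamma_d\le\gamma_c$.}

Let $\alpha$ have gain $g<\infty$, and let $\phi$ be a dual martingale with finite $\sigma$-fields and $\E\|\phi^N\|_1^2\le1$. Put $w(t)=a(t)^*\phi^j$ on $[t_j,t_{j+1})$. Then
\[
\E\langle\phi^N,\ba w\rangle=\E|w|^2=\mathcal A(\phi).
\]
The restriction of $w$ to $[0,t_{j+1}]$ is constant on the atoms of $\mathcal G_j$. So is $u^j=\alpha(w)\mathbf 1_{[t_j,t_{j+1})}$, because $\alpha$ is a strategy. As $\phi^j\in L_{t_j}$, we get $\E\langle\phi^N,\bb u^j\rangle=\E\langle\phi^j,\bb u^j\rangle=0$. Therefore
\[
\mathcal A(\phi)=\E\langle\phi^N,\ba w+\bb\alpha(w)\rangle\le g\,\E\big[\|\phi^N\|_1|w|\big]\le g\,\mathcal A(\phi)^{1/2}.
\]

{\bf Step 3.} \emph{If $\kappa\gamma_d^2<1$, some $v\in\V_{ad}$ satisfies}
\begin{equation}\label{step3}
\ln\E\exp\Big(\frac\kappa2\|\zeta^v\|_\infty^2\Big)\le c_0:=\frac{\kappa V_\infty}{1-\kappa\gamma_d^2}.
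\end{equation}

Fix $D\in\mathcal D$, and write $\PP^D=D\,\PP$. Square integrability means the same under $\PP$ and $\PP^D$. By Girsanov's theorem there is a progressive process $w$ such that $W^D=W-\int_0^\cdot w\,ds$ is a $\PP^D$-Brownian motion and $\E[D\ln D]=\frac12r^2$, where $r^2=\E^D|w|^2$. We claim that
\begin{equation}\label{hb}
\inf_{v'\in\V_{ad}}\big(\E^D\|\ba w+\bb v'\|_\infty^2\big)^{1/2}\le\gamma_d\,r.
\end{equation}
By the Hahn--Banach theorem, the left side is the supremum of $\E^D\langle\phi,\ba w\rangle$ over all random $\phi$ such that $\E^D\|\phi\|_1^2\le1$ and $\E^D\langle\phi,\bb v'\rangle=0$ for every $v'\in\V_{ad}$.

Fix such a $\phi$ and a time $s$. Take $v'=\mathbf 1_{\Omega'}u$, where $\Omega'\in\F_s$ and $u$ runs through a countable dense set of functions vanishing on $[0,s]$. This shows that $\E^D[\phi|\F_s]\in L_s$ a.s. So, on every grid, $\phi^j=\E^D[\phi|\F_{t_j}]$ is a dual martingale. If $w'$ is a square integrable adapted step process on that grid, then
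\[
\E^D\langle\phi,\ba w'\rangle=\sum_{j<N}\E^D\int_{t_j}^{t_{j+1}}a(t)^*\phi^j\cdot w'(t)\,dt\le\gamma_d\big(\E^D|w'|^2\big)^{1/2}.
\]
Step processes are dense, and \eqref{hb} follows.

Write an arbitrary control $v^0\in\V_{ad}$ as a progressive functional $v^0(W)$, and take $v=v^0(W^D)+v'$. By \eqref{out},
\[
\zeta^v=\Big(h+\int_0^Ta\,dW^D+\bb v^0(W^D)\Big)+(\ba w+\bb v').
\]
The first bracket has the same law under $\PP^D$ as $\zeta^{v^0}$ has under $\PP$. Define
\[
F(v,D)=\frac\kappa2\E\big[D\|\zeta^v\|_\infty^2\big]-\E[D\ln D].
\]
Minkowski's inequality, \eqref{hb} and maximization over $r$ give
\begin{equation}\label{inner}
\inf_{v\in\V_{ad}}F(v,D)\le\frac\kappa2\big(\sqrt{2V_\infty}+\gamma_dr\big)^2-\frac{r^2}2\le c_0 .
\end{equation}

The function $F$ is convex and continuous in $v$, and concave in $D$. Given $D_1,\dots,D_l\in\mathcal D$, Fan's theorem over the probability vectors $\pi$ and \eqref{inner} yield
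\[
\inf_v\max_iF(v,D_i)=\max_\pi\inf_v\sum_i\pi_iF(v,D_i)\le\sup_\pi\inf_vF\Big(v,\sum_i\pi_iD_i\Big)\le c_0.
\]
So the closed convex sets $\{v:F(v,D)\le c_0+\eps\}$, with $D\in\mathcal D$ and $\eps>0$, have the finite intersection property. Those with $D=1$ are bounded, hence weakly compact. Thus all the sets have a common point $v$, and \eqref{dv} gives \eqref{step3}.

Finally, \eqref{step3} implies $J_\kappa(v)\le c_0/\kappa$. This proves $\kappa^*\ge\gamma_d^{-2}$ and \eqref{valbd}.
\end{proof}

\begin{remark}
(i) As in \cite{HWZ}, one may add a mean-field term $\bar A_\theta\E[X_\theta]$ to the drift, with $\bar A_\theta$ deterministic and bounded. For each control this shifts $\zeta^v$ by a deterministic vector, so $\kappa^*$ and $\ka$ are unchanged.

(ii) Replace $\frac\kappa2|z|^2$ in \eqref{sys} by continuous functions $f_\theta(z)$ with $f_\theta(z)/|z|^2\to\kappa/2$ as $|z|\to\infty$. If $\kappa>\kappa^*$, no control makes all the BSDEs solvable. Indeed, $f_\theta\ge\frac{\kappa'}2|z|^2-c$ for some $\kappa'>\kappa^*$, and the exponential of a solution then gives a supermartingale which forces $\E[e^{\kappa'C_\theta(v)}]<\infty$. If $\kappa<\kappa^*$, some control does. For by \cite{BH}, a continuous generator with $|f|\le c+\frac{\kappa'}2|z|^2$ and a terminal value with $\E[e^{\kappa'|\xi|}]<\infty$ admit a solution; take $\kappa<\kappa'<\kappa^*$, $v\in\V_{\kappa'}$ and $\xi=C_\theta(v)$.
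\end{remark}

\subsection{The Riccati threshold}

Define
\[
\gamma_0^2=\sup\{\mathcal N_s(\phi):\ s\in[0,T),\ \phi\in L_s,\ \|\phi\|_1\le1\}.
\]
The dual martingale that vanishes before time $s$ and equals $\pm\phi$, with a fair sign, from then on has $\mathcal A=\mathcal N_s(\phi)$. Hence $\gamma_0\le\gamma_d$. For $m=1$, $\gamma_0$ is the quantity in Arveson's formula, and the next proposition is classical.

\begin{proposition}\label{pr:ric}
Under Assumption \ref{ass}, equation \eqref{ric} is solvable on $[0,T]$ for every $\lambda$ if $\kappa\gamma_0^2<1$, and only if $\kappa\gamma_0^2\le1$. Thus $\kr=\gamma_0^{-2}$.
\end{proposition}

\begin{proof}
Let $\kappa\gamma_0^2<1$, fix $\lambda$, and let $P$ solve \eqref{ric} on $[s,T]$. It suffices to bound $P(s)$ independently of $s$. Given $y\in\R^{mn}$, solve on $[s,T]$
\[
\dot x=Ax+Bu+\kappa\sigma\sigma^\top q,\quad x(s)=y,\qquad\text{where }q=Px,\quad u=-(R^\lambda)^{-1}B^\top q.
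\]
By \eqref{ric}, $-\dot q=A^\top q+S^\lambda x$ and $q(T)=G^\lambda x(T)$. Let $z\in\HH$ be the family of outputs of $(x,u)$, extended by zero on $[0,s)$. Put $\phi_\theta=\lambda_\theta z_\theta$ and $e=(\sum_\theta\lambda_\theta|z_\theta|^2)^{1/2}$. Then $\|\phi\|_1\le e$. The equation for $q$ gives $|q(s)|\le ce$, with $c$ independent of $s$ and $y$.

Let $w'$ and $u'$ vanish on $[0,s]$, and let $x'$ be the corresponding solution of \eqref{det}. Differentiating $q\cdot x'$ gives
\[
\langle\phi,\ba w'+\bb u'\rangle=\int_s^T\big[(R^\lambda u+B^\top q)\cdot u'+\sigma^\top q\cdot w'\big]dt=\int_s^T\sigma^\top q\cdot w'\,dt.
\]
Thus $\phi\in L_s$ and $a(t)^*\phi=\sigma^\top q(t)$ a.e.\ on $[s,T]$. Differentiating $q\cdot x$ gives
\[
y\cdot q(s)=e^2-\kappa\mathcal N_s(\phi)\ge(1-\kappa\gamma_0^2)e^2.
\]
It follows that $|P(s)y|=|q(s)|\le c^2|y|/(1-\kappa\gamma_0^2)$.

Conversely, suppose that \eqref{ric} is solvable for every $\lambda$. Use the feedback $u=-(R^\lambda)^{-1}B^\top Px$ in \eqref{det}. Then
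\begin{equation}\label{sq}
\frac d{dt}(x^\top Px)+x^\top S^\lambda x+u^\top R^\lambda u=2\sigma^\top Px\cdot w-\kappa|\sigma^\top Px|^2\le\frac{|w(t)|^2}\kappa,
\end{equation}
so $\sum_\theta\lambda_\theta|(\ba w+\bb u)_\theta|^2\le|w|^2/\kappa$. Given $\phi\in L_s$ with $\|\phi\|_1=1$, choose $\lambda_\theta=|\phi_\theta|$ and $w=\mathbf 1_{[s,T]}a^*\phi$. Then $u$ vanishes on $[0,s]$, and
\[
|w|^2=\langle\phi,\ba w+\bb u\rangle\le\sum_\theta\lambda_\theta|(\ba w+\bb u)_\theta|\le\kappa^{-1/2}|w|.
\]
Since $|w|^2=\mathcal N_s(\phi)$, we obtain $\kappa\gamma_0^2\le1$.
\end{proof}

\begin{remark}\label{re:ant}
The same choice of $w$ gives a test for $\gamma_0$. Suppose that, for each $s$ and each $w$ vanishing on $[0,s]$, there is $u$ vanishing on $[0,s]$ with $\|\ba w+\bb u\|_\infty\le g|w|$. Then $\gamma_0\le g$. Here $u$ may depend on the future of $w$.
\end{remark}

\section{The price of model uncertainty}\label{s5}

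\subsection{The logarithmic law}

\begin{theorem}\label{th:log}
Under Assumption \ref{ass}, with $\Gamma_m$ given by \eqref{Gamma},
\[
\gamma_0\le\gamma_c\le\sqrt{\Gamma_m}\,\gamma_0,\qquad\text{that is,}\qquad\frac{\kr}{\Gamma_m}\le\kappa^*\le\kr.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:formula} and Proposition \ref{pr:ric}, it remains to prove $\gamma_d^2\le\Gamma_m\gamma_0^2$. Let $\phi$ be a dual martingale with finite $\sigma$-fields. Multiply it by an independent fair sign, which we add to every $\mathcal G_j$, so that $\E[\phi^0]=0$. Put $\phi^{-1}=0$ and $\Delta^j=\phi^j-\phi^{j-1}$. Since the spaces $L_s$ increase, $\Delta^j\in L_{t_j}$. Orthogonality of martingale differences gives
\[
\mathcal A(\phi)=\sum_{i<N}\sum_{j\le i}\E\int_{t_i}^{t_{i+1}}|a(t)^*\Delta^j|^2dt=\sum_{j=0}^N\E\,\mathcal N_{t_j}(\Delta^j).
\]

The atoms of the $\mathcal G_j$ form a finite tree. Take an auxiliary scalar Brownian motion $\beta$ on $[0,N+1]$. Choose the branch at level $j$, with its conditional law, as a function of the preceding node and of $\beta(j+1)-\beta(j)$. This realizes the law of $\phi$, and $\Delta^j$ has mean zero given $\beta|_{[0,j]}$. Martingale representation in the span of the values of $\Delta^j$ gives
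\[
\Delta^j=\int_j^{j+1}\psi(r)\,d\beta(r),\qquad\psi(r)\in L_{t_j}\quad\text{for }j\le r<j+1.
\]
Put $\Lambda=\int_0^{N+1}\|\psi\|_1^2dr$. Each $\mathcal N_s$ is a quadratic form, so It\^o's isometry yields
\begin{equation}\label{Alam}
\mathcal A(\phi)=\sum_{j=0}^N\E\int_j^{j+1}\mathcal N_{t_j}(\psi(r))\,dr\le\gamma_0^2\,\E[\Lambda].
\end{equation}

Let $g_\theta=\|\psi\|_1\psi_\theta/|\psi_\theta|$, with $g_\theta=0$ where $\psi_\theta=0$, and let $M=\int_0^{N+1}g\,d\beta$. Then $|g_\theta|\le\|\psi\|_1$ and $\langle\psi,g\rangle=\|\psi\|_1^2$. By Lemma \ref{le:max},
\[
\E[\Lambda]=\E\langle\phi^N,M\rangle\le\big(\E\|\phi^N\|_1^2\big)^{1/2}\big(\Gamma_m\E[\Lambda]\big)^{1/2}.
\]
Hence $\E[\Lambda]\le\Gamma_m\E\|\phi^N\|_1^2$, and \eqref{Alam} gives the result.
\end{proof}

For sharpness we need a small family of sign vectors whose convex hull contains a cube. The following construction uses the large deviation idea of Dyer, F\"uredi and McDiarmid \cite{DFM}. Put
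\[
I(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho),\qquad\text{so that }\ \rho^2/I(\rho)\to2\ \text{ as }\rho\to0.
\]

\begin{lemma}\label{le:code}
Let $0<\rho\le1/2$. For each $N$ there is a family of $m_N$ vectors $\theta\in\{-1,1\}^N$, with $\ln m_N=NI(\rho)+o(N)$, such that
\[
\max_\theta|\theta\cdot y|\ge(\rho-1/N)|y|_1\qquad\text{for all }y\in\R^N.
\]
\end{lemma}

\begin{proof}
Put $\eps=1/(2N)$. Fix $y$ with $|y|_1=1$, and choose signs $s_j$ with $s_jy_j=|y_j|$. Let $\mu$ be the uniform law on $\{-1,1\}^N$, and let $\nu$ be the product law under which $\theta_j$ has mean $\rho s_j$.

Under $\nu$, the variable $\theta\cdot y$ is at most $1$ and has mean $\rho$. Hence $\nu(\theta\cdot y>\rho-\eps)\ge\eps/2=1/(4N)$. The variable $\ln(d\nu/d\mu)=\sum_j\ln(1+\rho s_j\theta_j)$ has mean $NI(\rho)$, and each summand ranges over an interval of length at most $\ln3<\sqrt2$. By Hoeffding's inequality, it exceeds $NI(\rho)+\sqrt{N\ln(8N)}$ with $\nu$-probability at most $1/(8N)$. Therefore
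\[
\mu(\theta\cdot y>\rho-\eps)\ge\pi_N:=\frac1{8N}\exp\big(-NI(\rho)-\sqrt{N\ln(8N)}\big).
\]

The unit sphere of $\ell_1^N$ has an $\eps$-net with at most $(1+2/\eps)^N\le(5N)^N$ points. Draw $m_N=\lfloor N\ln(5N)/\pi_N\rfloor+1$ independent vectors from $\mu$. Since $(5N)^Ne^{-m_N\pi_N}<1$, with positive probability $\max_\theta\theta\cdot y>\rho-\eps$ at every point of the net. Then $\max_\theta\theta\cdot y\ge\rho-2\eps$ on the whole sphere.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $\Gamma^*_m$ be the supremum of $\kr/\kappa^*$ over all systems with $m$ models that satisfy Assumption \ref{ass} and have $\kr<\infty$. Then
\[
\Gamma_2^*=2,\qquad\lim_{m\to\infty}\frac{\Gamma^*_m}{\ln m}=2.
\]
Both assertions remain true if the supremum is restricted to the systems of Example \ref{ex1}.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:log}. In Example \ref{ex1}, the system \eqref{det} gives $x_\theta(T)=\sum_j\theta_j(\hat u_j+\hat w_j)$. Here $\hat u_j$ is the integral of $u$ over day $j$, and $\hat w_j$ is the integral of $w$ over night $j$.

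\medskip
{\bf Step 1.} \emph{We have $\kr=1$.}

Let $w$ vanish on $[0,s]$, where $s$ lies in period $i$. Put $u=-\hat w_j$ on day $j$ for $j>i$, and $u=0$ elsewhere. For every $\theta$,
\[
x_\theta(T)^2+|u|^2=\hat w_i^2+\sum_{j>i}\hat w_j^2\le|w|^2.
\]
So $\gamma_0\le1$ by Remark \ref{re:ant}. The functional $\phi$ that reads the terminal state of one model belongs to $L_{T-1}$, and $\|\phi\|_1=\mathcal N_{T-1}(\phi)=1$. Hence $\gamma_0=1$.

\medskip
{\bf Step 2.} \emph{If $r>0$ and $\max_\theta|\theta\cdot y|\ge r|y|_1$ for all $y$, then $1/\kappa^*\ge r^2N$.}

Let $\alpha$ be a strategy. We construct $w$ period by period and write $u=\alpha(w)$. Put $w=0$ on day $j$. The number $\hat u_j$ is then determined, because $\alpha$ is a strategy. On night $j$, put $w=1$ if $\hat u_j\ge0$ and $w=-1$ otherwise. Then $|w|^2=N$, and $|\hat u_j+\hat w_j|\ge1$ for all $j$. So $\max_\theta|x_\theta(T)|\ge rN$, which shows $\gamma_c^2\ge r^2N$.

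\medskip
{\bf Step 3.} For the models $(1,1)$ and $(1,-1)$, Step 2 applies with $N=2$ and $r=1$. Hence $\Gamma_2^*=2$.

For large $m$, fix $\rho\in(0,1/2]$ and let $N$ be the largest integer with $m_N\le m$. Then $N\sim\ln m/I(\rho)$. Take the family of Lemma \ref{le:code}, and repeat a vector to obtain exactly $m$ models. Steps 1 and 2 give
\[
\frac{\kr}{\kappa^*}\ge N\Big(\rho-\frac1N\Big)^2=\Big(\frac{\rho^2}{I(\rho)}+o(1)\Big)\ln m.
\]
Let $m\to\infty$, and then $\rho\to0$.
\end{proof}

\subsection{Affine controls}

\begin{theorem}\label{th:aff}
Under Assumption \ref{ass},
\[
\frac{\kappa^*}m\le\frac{\kr}m\le\ka\le\kappa^*.
\]
In Example \ref{ex2}, $\ka\le2$ and $\kappa^*\ge m/(5K^2)$. Hence the supremum of $\kappa^*/\ka$ over the systems with $m$ models and $\kr<\infty$ lies between $m/(10K^2)$ and $m$.
\end{theorem}

\begin{proof}
Of the displayed inequalities, only the second needs proof. Let $\kappa<\kr$ and $\lambda_\theta=1/m$. Use the feedback $v=-(R^\lambda)^{-1}B^\top PX$, where $X=(X^v_\theta)_\theta$. It\^o's formula, computed as in \eqref{sq}, gives a constant $c$ such that
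\[
\frac\kappa m\sum_\theta C_\theta(v)=c+\kappa\int_0^T(\sigma^\top PX)^\top dW-\frac{\kappa^2}2\int_0^T|\sigma^\top PX|^2dt.
\]
A stochastic exponential has expectation at most one, and every $C_\theta$ is nonnegative. So $v\in\V_{\kappa/m}$, which proves $\ka\ge\kr/m$.

In Example \ref{ex2}, the system \eqref{det} gives $x(T)=\hat w+\sqrt m\,\Pi\hat u$, where $\hat w_j=\int_{j-1}^jw\,dt$ and $\hat u_j=\int_{m+j-1}^{m+j}u\,dt$. By duality and \eqref{kashin},
\[
\min\{|y|_\infty:\ y\in\hat w+E^\perp\}=\max\{z\cdot\hat w:\ z\in E,\ |z|_1\le1\}\le Km^{-1/2}|w|.
\]
This is the spreading property behind Kashin representations \cite{LV}. For each $\hat w$ fix a minimizer $y$. Let $u$ vanish on $[0,m)$ and be constant on each later unit interval, with $\hat u=m^{-1/2}(y-\hat w)$. This defines a strategy with $x(T)=y$ and $|u|\le(K+1)m^{-1/2}|w|$. Hence $\gamma_c^2\le5K^2/m$, and $\kappa^*\ge m/(5K^2)$.

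Now let $\alpha$ be a linear strategy of gain $g$. Let $M$ be the matrix whose $j$th column is the terminal state produced by $w=\mathbf 1_{[j-1,j)}$. These inputs are orthonormal, so each row of $M$ has Euclidean norm at most $g$. Also $(I-\Pi)M=I-\Pi$. Comparing Hilbert--Schmidt norms gives
\[
mg^2\ge\|M\|_{HS}^2\ge\|I-\Pi\|_{HS}^2=\dim E\ge m/2.
\]
By Step 1 in the proof of Theorem \ref{th:formula}, $\ka\le2$.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{th:sharp} and \ref{th:aff} also hold, up to an arbitrarily small error, with constant coefficients and a larger $n$. Approximate $B_\theta$ and $\sigma_\theta$ in $L^2(0,T)$ by polynomials, within $\eps$. The new terminal state is the first coordinate of a chain of integrators with constant coefficients. By \eqref{coer}, the output norm of either system is at most $1+\eps$ times that of the other, plus $\eps|w|$. So each bound on a gain in the two proofs changes by $O(\eps)$.
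\end{remark}

\subsection{The optimal cost}

Let $V(0)=\inf_v\max_\theta\E[C_\theta(v)]$ be the risk-neutral robust value.

\begin{theorem}\label{th:value}
Let Assumption \ref{ass} hold, and let $\mathcal Q$ consist of all probabilities on $\Theta$. Then
\[
V(0)\le V(\kappa)\le\frac{(1+\sqrt{\Gamma_m})^2}{1-\kappa/\kappa^*}\,V(0),\qquad0<\kappa<\kappa^*.
\]
For each $\eps\in(0,1)$ and all sufficiently large $m$, there is such a system with $\kappa^*<\infty$ and $V(\eps\kappa^*)\ge V(0)\ln m>0$.
\end{theorem}

\begin{proof}
The first inequality is Jensen's. Given $v\in\V_{ad}$, put $s=(\max_\theta\E|\zeta^v_\theta|^2)^{1/2}$. Let $\tilde v$ be the projection of $v$ onto the Wiener chaoses of orders zero and one. It is an affine control, and by \eqref{out}, $\zeta^{\tilde v}$ is the same projection of $\zeta^v$. Thus $\zeta^{\tilde v}_\theta=h'_\theta+\int_0^Tg_\theta\,dW$, where $h'_\theta$ and $g_\theta$ are deterministic and $|h'_\theta|^2+\int_0^T|g_\theta|^2dt\le s^2$. Lemma \ref{le:max} gives $(\E\|\zeta^{\tilde v}\|_\infty^2)^{1/2}\le(1+\sqrt{\Gamma_m})s$. So $V_\infty\le(1+\sqrt{\Gamma_m})^2V(0)$, and \eqref{valbd} gives the upper bound.

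For the last assertion, take the system with parameter $\rho$ from Step 3 in the proof of Theorem \ref{th:sharp}. The last shock cannot be hedged, so $V(0)\ge1/2$. The zero control gives $V(0)\le N/2$. For any control, $\xi_j$ is independent of $\hat v_j$, so $\E|\hat v_j+\xi_j|\ge\sqrt{2/\pi}$. Consequently,
\[
J_\kappa(v)\ge\frac1\kappa\ln\Big(\frac1m\E\big[e^{\kappa\max_\theta C_\theta(v)}\big]\Big)\ge\frac{(\rho-1/N)^2N^2}\pi-\frac{\ln m}\kappa.
\]
For $\kappa=\eps\kappa^*$ we have $1/\kappa\le\Gamma_m/\eps$. Since $N\sim\ln m/I(\rho)$,
\[
\frac{V(\eps\kappa^*)}{V(0)}\ge\frac2NV(\eps\kappa^*)\ge\Big(\frac{2\rho^2}{\pi I(\rho)}-\frac{4I(\rho)}\eps+o(1)\Big)\ln m.
\]
As $\rho\to0$, the constant in the bracket tends to $4/\pi>1$.
\end{proof}

\section{Necessary and sufficient maximum principles}\label{s6}

We finish by characterizing the solution of Problem (RS) in the whole range $\kappa<\kappa^*$.

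\begin{theorem}\label{th:ex}
Under Assumption \ref{ass}, Problem (RS) has a unique optimal control for every $\kappa\in(0,\kappa^*)$.
\end{theorem}

\begin{proof}
Each map $v\mapsto Y^v_\theta(0)$ is convex by H\"older's inequality and lower semicontinuous on $\V_{ad}$ by Fatou's lemma. It is at least $\frac\delta2\E|v|^2$. So $J_\kappa$ is a proper, convex, lower semicontinuous and coercive function on a Hilbert space, and it attains its minimum. Moreover,
\[
C_\theta\Big(\frac{v+v'}2\Big)\le\frac{C_\theta(v)+C_\theta(v')}2-\frac\delta8|v-v'|^2.
\]
Hence each $Y^v_\theta(0)$, and therefore $J_\kappa$, is strictly convex on $\V_\kappa$.
\end{proof}

Let $\bar v\in\V_\kappa$, with state $(\bar X_\theta,\bar Y_\theta,\bar Z_\theta)$ and output $\bar\zeta$. Define
\[
p_\theta(t)=\E\big[e^{\kappa C_\theta(\bar v)}\,\big|\,\F_t\big]\big/\E\big[e^{\kappa C_\theta(\bar v)}\big].
\]
Let $\eta_\theta$ be the pathwise solution of $-\dot\eta_\theta=A_\theta^\top\eta_\theta+S_\theta\bar X_\theta$ with $\eta_\theta(T)=G_\theta\bar X_\theta(T)$. It satisfies $\sup_t|\eta_\theta(t)|\le c|\bar\zeta_\theta|$. Whenever
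\begin{equation}\label{int}
\E\big[p_\theta(T)C_\theta(\bar v)\big]<\infty,
\end{equation}
we put $q_\theta(t)=\E[p_\theta(T)\eta_\theta(t)|\F_t]$. With $r_\theta$ given by martingale representation, these processes solve
\[
\left\{
\begin{aligned}
dp_\theta&=\kappa p_\theta\bar Z_\theta^\top dW,& p_\theta(0)&=1,\\
-dq_\theta&=(A_\theta^\top q_\theta+p_\theta S_\theta\bar X_\theta)dt-r_\theta\,dW,& q_\theta(T)&=p_\theta(T)G_\theta\bar X_\theta(T).
\end{aligned}
\right.
\]
Up to the sign of $p_\theta$, this is the adjoint equation of \cite{HWZ}. If \eqref{int} holds, $u\in\V_{ad}$ and $\E[p_\theta(T)|u|^2]<\infty$, then pathwise integration by parts and conditioning give
\begin{equation}\label{dual}
\E\big[p_\theta(T)\langle\bar\zeta_\theta,(\bb u)_\theta\rangle\big]=\E\int_0^T\big(B_\theta^\top q_\theta+p_\theta R_\theta\bar v\big)\cdot u\,dt.
\end{equation}
Below, sums weighted by $\bar Q$ run over the $\theta$ with $\bar Q(\theta)>0$.

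\begin{theorem}\label{th:nec}
Let Assumption \ref{ass} hold, let $0<\kappa<\kappa^*$, and let $\bar v$ be optimal. Then there is $\bar Q\in\mathcal Q$ such that
\begin{itemize}
\item[\rm(a)] $J_\kappa(\bar v)=\sum_\theta\bar Q(\theta)\bar Y_\theta(0)$;
\item[\rm(b)] \eqref{int} holds whenever $\bar Q(\theta)>0$;
\item[\rm(c)] $\sum_\theta\bar Q(\theta)\big(B_\theta^\top q_\theta+p_\theta R_\theta\bar v\big)=0$, $dt\times d\PP$-a.e.
\end{itemize}
\end{theorem}

\begin{proof}
Fan's theorem on $\V_\kappa\times\mathcal Q$ gives $\bar Q$ with $\sum_\theta\bar Q(\theta)Y^v_\theta(0)\ge J_\kappa(\bar v)$ for all $v\in\V_\kappa$. Taking $v=\bar v$ proves (a).

For $v\in\V_\kappa$, the function $\eps\mapsto\exp(\kappa C_\theta(\bar v+\eps(v-\bar v)))$ is convex on $[0,1]$. Its difference quotients at zero decrease as $\eps\downarrow0$, and they are bounded above by the integrable variable $e^{\kappa C_\theta(v)}$. Its expectation is continuous on $[0,1]$ by dominated convergence. Monotone convergence and the choice of $\bar Q$ therefore give
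\begin{equation}\label{vi}
\sum_\theta\bar Q(\theta)\,\E\big[p_\theta(T)\langle\bar\zeta_\theta,\zeta^v_\theta-\bar\zeta_\theta\rangle\big]\ge0.
\end{equation}
Each integrand has an integrable positive part, so \eqref{vi} shows that it is integrable.

Choose $\kappa<\kappa_1<\kappa_2<\kappa^*$ and a control $v^0\in\V_{\kappa_2}$, with output $\zeta^0$. Put $\tau=(\kappa/\kappa_1)^{1/2}<1$. On the event $\{|\zeta^0_\theta|\le\tau|\bar\zeta_\theta|\}$,
\[
(1-\tau)|\bar\zeta_\theta|^2\le\langle\bar\zeta_\theta,\bar\zeta_\theta-\zeta^0_\theta\rangle,
\]
and the right side is integrable against $p_\theta(T)$ when $\bar Q(\theta)>0$. On the complement,
\[
|\bar\zeta_\theta|^2e^{\kappa|\bar\zeta_\theta|^2/2}\le\tau^{-2}|\zeta^0_\theta|^2e^{\kappa_1|\zeta^0_\theta|^2/2},
\]
which is integrable because $\kappa_1<\kappa_2$. This proves (b).

For every bounded progressive $u$, the control $v^0+u$ belongs to $\V_\kappa$. With this control, the left side of \eqref{vi} is a finite constant plus a linear functional of $u$. A linear functional that is bounded below must vanish. Now \eqref{dual} gives (c).
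\end{proof}

\begin{theorem}\label{th:suf}
Let Assumption \ref{ass} hold, and let $\kappa>0$. If $\bar v\in\V_\kappa$ and $\bar Q\in\mathcal Q$ satisfy {\rm(a)--(c)}, then $\bar v$ is optimal.
\end{theorem}

\begin{proof}
Let $v\in\V_\kappa$ and $\bar Q(\theta)>0$. By (b), the density $p_\theta(T)$ has the finite entropy $\kappa\E[p_\theta(T)C_\theta(\bar v)]-\kappa\bar Y_\theta(0)$. So \eqref{ent} gives $\E[p_\theta(T)C_\theta(v)]<\infty$, and hence $\E[p_\theta(T)|v-\bar v|^2]<\infty$. It also gives
\[
Y^v_\theta(0)-\bar Y_\theta(0)\ge\E\big[p_\theta(T)(C_\theta(v)-C_\theta(\bar v))\big]\ge\E\big[p_\theta(T)\langle\bar\zeta_\theta,(\bb(v-\bar v))_\theta\rangle\big].
\]
Average with $\bar Q$. The right side then vanishes, by \eqref{dual} and (c). By (a), $J_\kappa(v)\ge J_\kappa(\bar v)$.
\end{proof}

\begin{remark}
Condition (c) weights model $\theta$ by the random process $\bar Q(\theta)p_\theta(t)$. The weight grows when the noise raises that model's conditional exponential cost. For $\ka<\kappa<\kappa^*$ the optimal control is not affine, and in Example \ref{ex2} this range contains $(2,m/(5K^2))$.
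\end{remark}

\end{document}
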